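\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\lfp}{\mathsf{lfp}}
\newcommand{\upa}{\mathord{\uparrow}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\WS}{\mathrm{WS}}
\newcommand{\WP}{\mathrm{WP}}

\title{A short proof of the level mapping characterization\\
of the well-founded semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Level mappings describe a semantics of logic programs by local conditions
on clauses. Hitzler and Wendt showed that the well-founded model of a normal
program is the greatest model carrying a level mapping of a certain kind. We
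give a short proof of this theorem in its full generality. It consists of an
elementary lemma on monotonic operators with two arguments, proved here in a
few lines, and a comparison of definitions. The same lemma gives the
characterizations of the least, the stable and the Fitting models. The
corresponding statement of Hitzler and Wendt for partial weakly perfect
models is false, as a program with three clauses shows. We determine exactly
when it holds, which includes all weakly stratified programs, and prove it
for all normal programs after a change in the definition of the bottom
stratum.
\end{abstract}

\tableofcontents

\section{Introduction}

The standard three-valued semantics for negation come from rather different
constructions. Fitting \cite{Fit85} iterates a consequence operator. Van
Gelder, Ross, and Schlipf \cite{GRS91} add unfounded sets to the iteration
and arrive at the well-founded model. Przymusinska and Przymusinski
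\cite{PP90} obtain the weakly perfect model by repeatedly evaluating and
removing the lowest layer of a program.

Hitzler and Wendt \cite{HW05} proposed to compare these semantics through
\emph{level mappings}, which attach ordinals to atoms. They formulated
conditions (F), (WF), and (WS), one for each semantics, and described each
intended model as the greatest model meeting its condition. Their central
result \cite[Theorem 5.2]{HW05} is the one for (WF), which exhibits the
well-founded semantics as a stratified form of the Fitting semantics. Their
proofs share a pattern, but the pattern is carried out anew for each
semantics, with a transfinite induction and separate arguments for true and
for false atoms.

Our starting point is that each condition looks at just two sets: the
literals of \emph{strictly smaller} level, and the literals of \emph{smaller
or equal} level. Replacing these sets by variables $X$ and $Y$ turns the
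condition into a monotonic operator $\Psi(X,Y)$. For (WF), the inclusion
$Y\subseteq\Psi(X,Y)$ is, on negative literals, exactly the definition of an
unfounded set. All that remains to be proved is then a statement about sets
and ordinals, Lemma~\ref{lem:rank}. It belongs to a family of results known
from fixed-point logics, and we prove it directly. The complete proof of the
main theorem is this lemma together with the two paragraphs following
Theorem~\ref{thm:wf}.

The characterization of the weakly perfect model \cite[Theorem 6.4]{HW05}
cannot be proved as it stands, because it is false
(Example~\ref{ex:counter}). A greatest model for (WS) always exists, but the
construction of the weakly perfect model may stop before reaching it. We
prove a corrected version, and recover unchanged the characterization of
weakly stratified programs.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rank} proves the
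lemma and applies it to least and stable models. Sections~\ref{sec:fit},
\ref{sec:wf}, and \ref{sec:wp} treat the Fitting, well-founded, and weakly
perfect semantics. Section~\ref{sec:related} compares our argument with
earlier work, and Section~\ref{sec:conc} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

A (\emph{normal}) \emph{program} $P$ is a set of clauses
\begin{equation}\label{eq:clause}
A\gets A_1,\dots,A_n,\lnot B_1,\dots,\lnot B_m
\end{equation}
over a countable set $B_P$ of atoms. A first-order program is identified with
the set of its ground instances, and $B_P$ is then its Herbrand base. When we
speak of the atoms $A_i$ and $B_j$ of a clause, we refer to
\eqref{eq:clause}. The clause is \emph{definite} if $m=0$ and a \emph{fact}
if $n=m=0$.

Let $X\subseteq B_P\cup\lnot B_P$ be any set of literals, and put
$X^+=X\cap B_P$ and $X^-=\{A\mid\lnot A\in X\}$. An atom is \emph{defined} in
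$X$ if it lies in $X^+\cup X^-$. A literal is \emph{true} in $X$ if it lies
in $X$, and \emph{false} in $X$ if its complement does. A body is true if all
its literals are true, and false if at least one is false. We call $X$ an
\emph{interpretation} if $X^+\cap X^-=\emptyset$, and \emph{total} if
moreover every atom is defined. An interpretation is a \emph{model} of $P$ if
every clause with a true body has a true head and every clause with a false
head has a false body.

For an interpretation $I$, an \emph{$I$-partial level mapping} is a map $l$
from the atoms defined in $I$ into a countable ordinal. We put
$l(\lnot A)=l(A)$, so that $l$ may equally be regarded as a map on $I$. An
inequality between levels is understood to assert that both levels exist.

A monotonic operator $G$ on the subsets of a countable set has the iterates
$G\upa0=\emptyset$ and $G\upa(\alpha+1)=G(G\upa\alpha)$, with unions at limit
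ordinals. They increase, and they reach the least fixed point $\lfp(G)$ at a
countable stage.

Let $T_P(X)$ be the set of heads of clauses whose body is true in $X$, and
let $F_P(X)$ be the set of atoms $A$ such that every clause with head $A$ has
a body false in $X$. A set $U\subseteq B_P$ is \emph{unfounded} with respect
to $X$ if every clause with head in $U$ has a body false in $X$ or has some
$A_i\in U$. Write $U_P(X)$ for the union of these sets, and put
\[
\Phi_P(X)=T_P(X)\cup\lnot F_P(X),\qquad W_P(X)=T_P(X)\cup\lnot U_P(X).
\]
The \emph{Fitting model} is $M_\F=\lfp(\Phi_P)$ and the \emph{well-founded
model} is $M_\WF=\lfp(W_P)$. As in \cite{HW05}, we take from
\cite{Fit85,GRS91} the fact that these two sets are interpretations. Each is
then a model $M$, since $M^+=T_P(M)$ and $M^-$ is unfounded with respect
to~$M$.

A set $J\subseteq B_P$ is a \emph{two-valued model} if
$J\cup\lnot(B_P\setminus J)$ is a model. A definite program $P$ has the least
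two-valued model $\lfp(T_P)$. For arbitrary $P$, let $P^J$ arise by
discarding the clauses with some $B_j\in J$ and erasing the negative literals
from the others. Then $J$ is \emph{stable} \cite{GL88} if
$J=\lfp(T_{P^J})$.

\section{Rankings, and the Least and Stable Model Semantics}\label{sec:rank}

Let $S$ be a countable set, and let $\Psi$ map pairs of subsets of $S$ to
subsets of $S$, monotonically in both arguments. Define
\[
\Psi^*(X)=\bigcup\{Y\subseteq S\mid Y\subseteq\Psi(X,Y)\}.
\]
This operator is monotonic. Every $Y$ in the union is contained in
$\Psi(X,Y)\subseteq\Psi(X,\Psi^*(X))$, so
\begin{equation}\label{eq:post}
\Psi^*(X)\subseteq\Psi(X,\Psi^*(X)).
\end{equation}

\begin{definition}\label{def:rank}
Let $l$ map a set $I\subseteq S$ into a countable ordinal. Write
$I_{<\alpha}=\{x\in I\mid l(x)<\alpha\}$ and
$I_{\le\alpha}=\{x\in I\mid l(x)\le\alpha\}$. We call $l$ a
\emph{$\Psi$-ranking} of $I$ if
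\[
x\in\Psi\bigl(I_{<l(x)},\,I_{\le l(x)}\bigr)\qquad\text{for all }x\in I.
\]
\end{definition}

\begin{lemma}\label{lem:rank}
The set $M=\lfp(\Psi^*)$ is the greatest subset of $S$ that has a
$\Psi$-ranking.
\end{lemma}

\begin{proof}
For $x\in M$, let $l(x)$ be the least $\alpha$ with
$x\in\Psi^*\upa(\alpha+1)$. Then $M_{<\alpha}=\Psi^*\upa\alpha$ and
$M_{\le\alpha}=\Psi^*(M_{<\alpha})$. So $l$ is a $\Psi$-ranking by
\eqref{eq:post}.

Suppose that a set $I\not\subseteq M$ has a $\Psi$-ranking, and let $\alpha$
be its least value on $I\setminus M$. Then $I_{<\alpha}\subseteq M$, so
monotonicity gives $I_{\le\alpha}\subseteq\Psi(M,I_{\le\alpha})$. Hence
$I_{\le\alpha}\subseteq\Psi^*(M)=M$, contrary to the choice of $\alpha$.
\end{proof}

If $\Psi(X,Y)=G(X)$ does not depend on $Y$, then $\Psi^*=G$. This case
already gives Fages' characterization of stable models \cite{Fag94} and the
characterization of least models in \cite[Theorem 3.1]{HW05}.

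\begin{theorem}\label{thm:stable}
A two-valued model $J$ of a normal program $P$ is stable exactly when some
map $l$ from $B_P$ into a countable ordinal has the following property: each
$A\in J$ is the head of a clause with $A_i\in J$ and $l(A_i)<l(A)$ for all
$i$, and $B_j\notin J$ for all $j$. If $P$ is definite, its least two-valued
model is the only two-valued model with such a map.
\end{theorem}

\begin{proof}
The property says that $l$ restricts to a $\Psi$-ranking of $J$, where
$S=B_P$ and $\Psi(X,Y)=T_{P^J}(X)$. By Lemma~\ref{lem:rank}, such a ranking
exists if $J=\lfp(T_{P^J})$, and its existence implies
$J\subseteq\lfp(T_{P^J})$. The opposite inclusion holds because $J$ is a
two-valued model of $P^J$. For definite $P$ we have $P^J=P$.
\end{proof}

\section{Fitting Semantics}\label{sec:fit}

From now on $S=B_P\cup\lnot B_P$. We say that an interpretation $I$
\emph{admits} a condition if the condition holds for $I$ and some $I$-partial
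level mapping. Conditions (F), (WF), and (WS) below are those of \cite{HW05},
except that we do not require $I$ to be a model. This only strengthens the
maximality statements.

\begin{definition}
An interpretation $I$ and an $I$-partial level mapping $l$ satisfy (F) if
both of the following hold.
\begin{description}
\item[(Fi)] Each atom $A\in I$ is the head of a clause whose body literals
are all true in $I$ and of level less than $l(A)$.
\item[(Fii)] If $\lnot A\in I$, then each clause with head $A$ has a body
literal that is false in $I$ and of level less than $l(A)$.
\end{description}
\end{definition}

\begin{theorem}[{\cite[Theorem 4.2]{HW05}}]\label{thm:fit}
For every normal program, the model $M_\F$ is the greatest interpretation
admitting \textup{(F)}.
\end{theorem}

\begin{proof}
Condition (F) says that $l$ is a ranking of $I$ for
$\Psi_\F(X,Y)=\Phi_P(X)$. Since $\Psi_\F^*=\Phi_P$, Lemma~\ref{lem:rank}
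applies.
\end{proof}

\section{Well-Founded Semantics}\label{sec:wf}

The next condition lets false atoms of the same level justify one another.
This is where the second argument of $\Psi$ is needed.

\begin{definition}
An interpretation $I$ and an $I$-partial level mapping $l$ satisfy (WF) if
(Fi) holds and, whenever $\lnot A\in I$, each clause with head $A$ has at
least one of the following properties.
\begin{description}
\item[(WFa)] Some $A_i$ is false in $I$ and has $l(A_i)\le l(A)$.
\item[(WFb)] Some $B_j$ is true in $I$ and has $l(B_j)<l(A)$.
\end{description}
\end{definition}

\begin{theorem}[{\cite[Theorem 5.2]{HW05}}]\label{thm:wf}
For every normal program, the model $M_\WF$ is the greatest interpretation
admitting \textup{(WF)}. In particular, it is the greatest model admitting
\textup{(WF)}.
\end{theorem}

\begin{proof}
Let $\Psi_\WF(X,Y)$ consist of $T_P(X)$ and of all $\lnot A$ such that every
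clause with head $A$ has a body false in $X$ or has some $A_i\in Y^-$. This
is monotonic in $X$ and $Y$. The inclusion $Y\subseteq\Psi_\WF(X,Y)$ says
that $Y^+\subseteq T_P(X)$ and that $Y^-$ is unfounded with respect to $X$.
Taking the union of all such $Y$ gives $\Psi_\WF^*=W_P$.

Now substitute $X=I_{<l(A)}$ and $Y=I_{\le l(A)}$. Then $A\in T_P(X)$ is the
requirement of (Fi), ``some $A_i\in Y^-$'' is (WFa), and ``some $\lnot B_j$
is false in $X$'' is (WFb). The other way for a body to be false in $X$,
namely $A_i\in X^-$, is covered by (WFa) because $X\subseteq Y$. So (WF) says
precisely that $l$ is a $\Psi_\WF$-ranking of $I$, and Lemma~\ref{lem:rank}
applies.
\end{proof}

\begin{example}\label{ex:wf}
Let $P$ consist of the clauses
\[
a\gets a,\qquad b\gets\lnot a,\qquad c\gets c,d,\qquad d\gets\lnot d.
\]
The greatest $Y$ with $Y\subseteq\Psi_\WF(\emptyset,Y)$ is
$\{\lnot a,\lnot c\}$, and the next iterate adds $b$. Thus
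$M_\WF=\{\lnot a,b,\lnot c\}$, with $l(a)=l(c)=0$ and $l(b)=1$. Here
$M_\F=\emptyset$.
\end{example}

A total interpretation is contained in no other interpretation. Hence $M_\WF$
is total exactly when some total model admits (WF), and likewise for $M_\F$
and (F).

\section{Weakly Perfect Model Semantics}\label{sec:wp}

The third condition lies between the other two, and Lemma~\ref{lem:rank}
again provides a greatest model for it.

\begin{definition}
An interpretation $I$ and an $I$-partial level mapping $l$ satisfy (WS) if
(Fi) holds and, whenever $\lnot A\in I$, each clause with head $A$ has at
least one of the following properties.
\begin{description}
\item[(WSa)] Some body literal is false in $I$ and of level less than $l(A)$.
\item[(WSb)] All $B_j$ have level less than $l(A)$, all $A_i$ have level at
most $l(A)$, and some $A_i$ is false in $I$.
\end{description}
\end{definition}

Our (WSa) combines the cases (WSiia) and (WSiic) of \cite{HW05}.

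\begin{theorem}\label{thm:ws}
Every normal program has a greatest interpretation $M_\WS$ admitting
\textup{(WS)}. It is a model, and $M_\F\subseteq M_\WS\subseteq M_\WF$.
\end{theorem}

\begin{proof}
Let $\Psi_\WS(X,Y)$ consist of $T_P(X)$ and of all $\lnot A$ such that every
clause with head $A$ either has a body false in $X$, or has all $B_j$ defined
in $X$, all $A_i$ defined in $Y$, and some $A_i\in Y^-$. This operator is
monotonic, and (WS) says that $l$ is a $\Psi_\WS$-ranking of $I$. By
Lemma~\ref{lem:rank}, $M_\WS=\lfp(\Psi_\WS^*)$ is the greatest set with such
a ranking.

We have $\Psi_\F\subseteq\Psi_\WS\subseteq\Psi_\WF$ pointwise, so a ranking
for one of these operators is a ranking for the next. The lemma thus gives
the stated inclusions, and in particular $M_\WS$ is an interpretation. It is
a model because $T_P(M_\WS)\subseteq\Psi_\WS^*(M_\WS)=M_\WS$ and because both
(WSa) and (WSb) make the body false.
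\end{proof}

We now recall the weakly perfect model. For a program $Q$, consider the graph
on the atoms occurring in $Q$ in which each clause \eqref{eq:clause}
contributes edges from $A$ to all $A_i$ and \emph{negative} edges from $A$ to
all $B_j$. Write $B<A$ if some walk from $A$ to $B$ uses a negative edge. The
\emph{components} of $Q$ are the classes of the equivalence relation ``$A=B$
or $A<B<A$''. A component $C$ is \emph{minimal} if $B<A$ and $A\in C$ imply
$B\in C$. The \emph{bottom stratum} $S(Q)$ is the union of the minimal
components, and the clauses with head in $S(Q)$ form the \emph{bottom layer}.

The \emph{reduct} $P/N$ by an interpretation $N$ is formed in three steps.
\begin{enumerate}
\item[(1)] Discard each clause whose body is false in $N$ or whose head is
true in $N$.
\item[(2)] Shorten the other clauses by erasing the body literals true in
$N$.
\item[(3)] If $A\gets$ is now a fact, discard all other clauses with head
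$A$.
\end{enumerate}
Let $R(N)$ be the set of atoms that are undefined in $N$ and do not occur in
$P/N$.

\begin{definition}[{\cite[Definition 6.2]{HW05}}]\label{def:wp}
Start with $N=\emptyset$ and repeat the following step, taking unions at
limit stages. Put $Q=P/N$. If $S(Q)$ is empty or the bottom layer of $Q$ is
not definite, stop; then $Q$ is the \emph{final reduct} and
$M_\WP=N\cup\lnot R(N)$ is the \emph{weakly perfect model}. Otherwise replace
$N$ by $N\cup\lnot R(N)\cup H$, where $H^+$ is the least two-valued model of
the bottom layer and $H^-=S(Q)\setminus H^+$. The program is \emph{weakly
stratified} if $M_\WP$ is total.
\end{definition}

Theorem 6.4 of \cite{HW05} asserts that $M_\WP=M_\WS$ for all programs, and
$M_\F\subseteq M_\WP$ is deduced from it there. Both statements fail.

\begin{example}\label{ex:counter}
Let $P$ consist of the clauses
\[
a\gets{},\qquad p\gets\lnot q,\qquad q\gets\lnot p.
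\]
Then $P/\emptyset=P$, and both components $\{a\}$ and $\{p,q\}$ are minimal.
The bottom layer is all of $P$, so the construction stops at once with
$M_\WP=\emptyset$. However, $\{a\}$ is a model satisfying (F) and (WS) with
$l(a)=0$, and indeed $M_\F=M_\WS=M_\WF=\{a\}$. Since $P$ has no least
two-valued model, the outcome is the same for the variant, also discussed in
\cite{HW05}, which asks only that the bottom layer have a least model.
\end{example}

The gap is in part (a) of the second lemma of \cite[Section 6]{HW05}. Its
proof selects an atom of least level in a given component, but a partial
level mapping may be undefined on the whole component, as it is on $\{p,q\}$
above.

The remedy is to evaluate the definite part of the bottom layer regardless of
the rest. Call a set of atoms of $Q$ \emph{closed} if no edge leaves it. Let
$D(Q)$ be the set of atoms $A$ of $Q$ for which there is no $B<A$.
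Equivalently, $D(Q)$ is the greatest closed set in which no negative edge
starts.

Each atom of $D(Q)$ forms a minimal component by itself. Any other minimal
component $C$ is therefore disjoint from $D(Q)$, and it is also closed.
Indeed, for $A\in C$ there is $B<A$, minimality gives $B\in C$, and so $A<A$.
Every edge from $A$ then ends in an atom $A'<A$, which lies in $C$. Being
closed and not contained in $D(Q)$, the set $C$ contains the start of a
negative edge. Consequently,
\begin{equation}\label{eq:continue}
\text{the construction continues if and only if }S(Q)=D(Q)\neq\emptyset.
\end{equation}
The \emph{relaxed construction} is that of Definition~\ref{def:wp} with
$D(Q)$ taken as the bottom stratum. It stops only when $D(Q)=\emptyset$, and
by \eqref{eq:continue} the original construction is an initial part of it.

\begin{theorem}\label{thm:wp}
Let $P$ be a normal program.
\begin{enumerate}
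\item[\textup{(a)}] The relaxed construction stops, and its result is
$M_\WS$.
\item[\textup{(b)}] We have $M_\WP\subseteq M_\WS$. Equality holds if and
only if the final reduct $Q$ of the original construction has
$D(Q)=\emptyset$.
\end{enumerate}
\end{theorem}

Two lemmas prepare the proof. Write $M=M_\WS$, and call $N$ \emph{sound} if
$N\subseteq M$ and every clause whose head is false in $N$ has a body false
in $N$. In that case no atom defined in $N$ occurs in $Q=P/N$. Let
$N'=N\cup\lnot R(N)\cup H$ be the result of one relaxed step, with
$H=\emptyset$ if $D(Q)=\emptyset$.

\begin{lemma}\label{lem:sound}
If $N$ is sound, then so is $N'$.
\end{lemma}

\begin{proof}
The clauses of $Q$ arise from clauses of $P$ by erasing literals true in $M$.
So $M^+$ is closed under the definite clauses of $Q$, and $H^+\subseteq M$.

Let $A\in R(N)\cup H^-$, and consider a clause of $P$ with head $A$ whose
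body is not false in $N$. It survives step (1), so $Q$ contains its shortened
form or the fact $A\gets$. Hence $A\notin R(N)$, so $A\in H^-$, which
excludes the fact. The shortened clause is thus a definite clause of $Q$ over
$D(Q)$, and as $A\notin H^+$, it has a body atom in $H^-$. All erased
literals are true in $N$. This shows that $\lnot A\in\Psi_\WS(N,N')$ and that
all clauses with head $A$ have bodies false in $N'$.

Finally, $M\subseteq\Psi_\WS(M,M)$ by \eqref{eq:post}. So $Y=M\cup N'$
satisfies $Y\subseteq\Psi_\WS(M,Y)$, whence $N'\subseteq\Psi_\WS^*(M)=M$.
\end{proof}

\begin{lemma}\label{lem:meet}
Let $N$ be sound and $Q=P/N$. If a closed set $C$ of atoms of $Q$ contains an
atom defined in $M$, then $C$ meets $D(Q)$.
\end{lemma}

\begin{proof}
Fix a level mapping with which $M$ satisfies (WS). Let $\lambda$ be its least
value on $C$, and let $E$ be the set of atoms of level $\lambda$ in $C$. As
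$C$ is closed,
\begin{equation}\label{eq:low}
\text{no clause of $Q$ with head in $E$ has a body literal of level less than
$\lambda$.}
\end{equation}
Let $A\in E$. If $A\in M$, the clause supplied by (Fi) survives step (1). By
\eqref{eq:low}, it is either shortened to a fact or discarded in step (3).
Either way, $A\gets$ is the only clause of $Q$ with head $A$.

If $\lnot A\in M$, take a clause of $P$ with head $A$ whose shortened form
lies in $Q$. Literals false in $M$ are not erased, so \eqref{eq:low} excludes
(WSa). Thus (WSb) holds, and by \eqref{eq:low} the shortened body consists of
atoms of level $\lambda$ only, none of them negated.

So $E$ is closed and no negative edge starts in it. Hence $E\subseteq D(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
The empty set and all unions of sound sets are sound. By
Lemma~\ref{lem:sound}, every stage $N$ of the relaxed construction is
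therefore sound. Each step defines new atoms, so the construction stops.

At any stage, $N\cup\lnot R(N)\subseteq N'\subseteq M$, and the atoms
undefined in $N\cup\lnot R(N)$ are those of $Q=P/N$. So $N\cup\lnot R(N)=M$
exactly when no atom of $Q$ is defined in $M$. This is equivalent to
$D(Q)=\emptyset$: the atoms of $D(Q)$ are defined in $N'\subseteq M$, and the
converse is Lemma~\ref{lem:meet} for the set of all atoms of $Q$. Applying
this to the last stage of each construction gives (a) and (b).
\end{proof}

In particular, the inclusion $M_\WP\subseteq M_\WF$ stated in \cite{HW05} is
correct. So is the characterization of weakly stratified programs given
there.

\begin{corollary}
A normal program is weakly stratified exactly when some total model admits
\textup{(WS)}. In this case $M_\WP=M_\WS$.
\end{corollary}

\begin{proof}
If $M_\WP$ is total, it equals $M_\WS$ by the inclusion in
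Theorem~\ref{thm:wp}(b). Conversely, if a total model admits (WS), then
$M_\WS$ is total. By Lemma~\ref{lem:meet}, the final reduct $Q$ has no
non-empty closed set disjoint from $D(Q)$, so $S(Q)=D(Q)$. Since the
construction has stopped, \eqref{eq:continue} gives $D(Q)=\emptyset$, and
therefore $M_\WP=M_\WS$.
\end{proof}

\begin{example}
In Example~\ref{ex:wf}, the minimal component $\{d\}$ stops the original
construction with $M_\WP=\emptyset$. The relaxed construction evaluates
$\{a\}$ and then $\{b\}$, and returns $M_\WS=\{\lnot a,b\}$. Both inclusions
of Theorem~\ref{thm:ws} are strict for this program.
\end{example}

\section{Related Work}\label{sec:related}

The three conditions and the statements of Theorems~\ref{thm:fit} and
\ref{thm:wf} are due to Hitzler and Wendt \cite{HW05}; see also the monograph
of Hitzler and Seda \cite{HS11}. Hitzler \cite{Hit05} reuses their proof
pattern for a semantics that prefers truth to falsity, and Hitzler and
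Schwarz \cite{HS05} extend level mapping characterizations to selector
generated models. We share two devices with \cite{HW05}: levels are read off
from iterates, and Lemma~\ref{lem:meet} examines atoms of least level.

The proof of Theorem~\ref{thm:wf} in \cite{HW05} is the shortest earlier one
known to us. It handles true and false atoms separately in the existence
part, in the base case of a transfinite induction, and in the induction step.
Of these six cases, one analyses an unfounded set and two construct one. Our
proof uses the same background facts and needs none of this case analysis.
Maximality is a single comparison with the fixed point, and clauses are
inspected only to match definitions. In addition, the one argument about
ordinals serves all the semantics at once.

We claim no novelty for the principle behind Lemma~\ref{lem:rank}. In the
notation of fixed-point logic, $\lfp(\Psi^*)$ is $\mu X.\nu Y.\Psi(X,Y)$.
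Ordinal certificates for such nested fixed points go back at least to Streett
and Emerson \cite{SE89}, and Hasuo, Shimizu, and C\^{\i}rstea
\cite[Theorem 2.13]{HSC16} give a general lattice-theoretic version.
Cleaveland and Keiren \cite{CK22} describe least and greatest fixed points by
support orderings, which resemble Definition~\ref{def:rank}. None of these
results is used above. Our contribution is to recognize (F), (WF), and (WS)
as literal instances of one such certificate.

Within logic programming, it is well known that the greatest unfounded set is
a greatest fixed point. The chain of the sets $I_{<\alpha}$ is closely related
to the well-founded inductions of Denecker and Vennekens \cite{DV07}, and
Hou, De Cat, and Denecker \cite{HDD10} use level mappings for nested
fixed-point definitions. The closed sets of Section~\ref{sec:wp} are the
splitting sets of Lifschitz and Turner \cite{LT94}. We are not aware of an
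earlier report of the failure shown in Example~\ref{ex:counter}.

\section{Conclusions and Further Work}\label{sec:conc}

Reading a level mapping condition as an operator with two arguments reduces
the characterizations of the least, stable, Fitting, and well-founded models
to one short lemma. For (WS), the lemma yields a greatest model, which is
computed by the relaxed construction and agrees with the weakly perfect model
exactly in the case described in Theorem~\ref{thm:wp}(b).

Lemma~\ref{lem:rank} does not mention the syntax of clauses, so it is natural
to try it on programs with aggregates or disjunction. For each such language
one would have to express the level condition monotonically, identify
$\Psi^*$, and check that its least fixed point is consistent.

\end{document}
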